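# How Gaussian Can Stochastic Approximation Iterates Be When the Noise Is Skewed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider stochastic approximation (SA) with step-size $\alpha/(k+K)^\xi$, where $0<\xi<1$. The rescaled iterates are known to lie within $\mathcal O(k^{-\xi/2})$ of a Gaussian in Wasserstein-1 distance. A linear recursion with skewed additive noise shows that this is sharp in the worst case. We determine the best case: we keep the skewed additive noise fixed, and optimize over the smooth operator, the multiplicative noise and the approximating Gaussian.

When the Jacobian at the root is a multiple of the identity, as in every scalar problem, the optimal rate is exactly $k^{-(2-3\xi/2)}$ unless $2/\xi$ is an integer. If $2/\xi$ is an integer, every polynomial rate can be reached. For a linear operator, the same dichotomy holds with $k^{-(1-\xi/2)}$ and $1/\xi$. For a general Jacobian, every polynomial rate can be reached when $1/\xi$ is an integer, whereas for irrational $\xi$ every non-Gaussian noise imposes a polynomial barrier. The proofs rest on a formal power series whose leading term gives the exact order of the distance from the iterate to the nearest Gaussian.

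## 1 Introduction

Stochastic approximation [RM51] locates a zero $x^*$ of an operator $F:\mathbb R^d\to\mathbb R^d$ from noisy evaluations. It includes stochastic gradient descent (SGD) and many algorithms of reinforcement learning. If the noise is split into an additive part $b$ and a multiplicative part $A$ that vanishes at $x^*$, the recursion reads

$$x_{k+1}=x_k+\alpha_k\big(F(x_k)+A(x_k,w_k)+b(w_k)\big),\qquad \alpha_k=\frac{\alpha}{(k+K)^\xi}.\tag{1}$$

The rescaled iterate $y_k=(x_k-x^*)/\sqrt{\alpha_k}$ is asymptotically normal [Chu54, Fab68]. For smooth $F$, Haque, Wang, Zhang and Maguluri [HWZM26] showed that $y_k$ is within $\tilde{\mathcal O}(\sqrt{\alpha_k})$ of a time-varying Gaussian. They also proved a lower bound of order $\sqrt{\alpha_k}$ when $F(x)=-x$, $A=0$, and $b$ is *skewed*, meaning that $\mathbb E\langle\mathfrak u,b\rangle^3\neq0$ for some $\mathfrak u$.

In their upper bound, the curvature of $F$ and the multiplicative noise appear as error terms. These terms have the same size as the effect of skewness, so they could also cancel it. We therefore ask:

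> *Given a skewed additive noise, how close to a Gaussian can the SA iterates possibly be?*

The answer depends on the arithmetic of $\xi$. Take a scalar recursion with centered exponential additive noise. The best possible rate is $k^{-1.1}$ at $\xi=0.6$ and $k^{-0.95}$ at $\xi=0.7$. At $\xi=2/3$, which lies between them, there is no polynomial barrier at all.

### 1.1 Two Small Parameters and a Resonance

The following heuristic explains this behavior. Let $d=1$ and $x^*=0$. If $y_k$ has variance $X$, the leading part of its third cumulant is proportional to $\sqrt{\alpha_k}\,Q(X)$, where

$$Q(X)=\tfrac16\mathbb E[b^3]+\mathbb E[b\,\partial_xA(0,w)]\,X+\tfrac12F''(0)\,X^2.\tag{2}$$

Since $Q(0)\ne0$, this quadratic has at most a double root at the limiting variance. The variance differs from its limit by a term of order

$$\epsilon_k=\frac1{(k+K)\alpha_k},$$

because it lags behind the decreasing step-size. Even with a double root, a skewness of order $\sqrt{\alpha_k}\,\epsilon_k^2\asymp k^{-(2-3\xi/2)}$ remains.

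Higher Taylor coefficients of $F$ and $A$ bring additional integer powers of $\alpha_k$. They can remove this residue only if $\epsilon_k^2$ is proportional to such a power, that is, if $2/\xi$ is an integer. We prove that this is the only obstruction. All other cumulants can be brought down simultaneously, by a stable recursion and in every dimension.

### 1.2 Main Contributions

**The optimal rate:** For a Jacobian $-\lambda I$, which covers the lower-bound instance of [HWZM26], we find the best exponent for every $\xi\in(0,1)$ (Theorem 4.2). The lower bound holds for every smooth stable recursion and every Gaussian. The upper bound matches it without logarithmic factors.

**Cancellation for every operator:** For any smooth stable $F$, a multiplicative noise supported near $x^*$ improves the rate to $k^{-(1-\xi/2)}$. When $1/\xi$ is an integer, it can give any prescribed polynomial rate (Theorem 4.3).

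**A barrier for every Jacobian:** Outside a discrete set of rational $\xi$, non-Gaussian additive noise limits the exponent uniformly over all recursions (Theorem 4.4).

**Examples:** We give explicit optimal recursions, and we apply the results to SGD with additive noise and to likelihood maximization.

## 2 Related Literature

**Rates for the last iterate:** Besides [HWZM26], Wasserstein bounds for diminishing step-sizes appear in [KS26]. The strongest that we know are those of Zhang and Xie [ZX26a]. They bound the Wasserstein-$p$ distance to the limiting Gaussian by $\mathcal O(\sqrt{\alpha_k}+\epsilon_k)$, allowing Markovian noise. For constant step-sizes, see [WWN+26, ZX26b, Seo26]. These bounds hold for whole classes of problems and do not go below $\sqrt{\alpha_k}$.

**Lower bounds:** Sharpness has been shown through particular examples, in [HWZM26, Proposition 4.5] and [Seo26], and for averaged iterates in [ZX26a, BNS26, BMNS26]. The last of these also optimizes the variance of a centered Gaussian. We know of no earlier lower bound that applies to every recursion with a given additive noise. The question raised in [HWZM26] about faster rates concerns noise whose moments match Gaussian ones. Here the mismatch is kept.

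**Expansions and modified equations:** Weak error expansions go back to [TT90], and their counterpart for constant step-size SGD is in [DDB20]. Our order-by-order corrections follow the idea of weak backward error analysis [DF12] and of modified integrators for invariant measures [AVZ14]. Those works have one small parameter, whereas our dichotomy comes from the interplay of two. Starting from a Gaussian to gain smoothness, and then applying contraction, is also the approach of [Seo26].

**Removing skewness:** Statisticians have long reduced skewness by transforming an estimator or a parameter [Ans64, Hou82, Hal92]. A transformation such as that of [Hal92] depends on the sample size. In our problem, one pair $(F,A)$ must serve at all times.

## 3 Problem Setup

We take $x^*=0$ and write $H(x,w)=F(x)+A(x,w)+b(w)$, where

$$F(0)=0,\qquad A(0,w)=0,\qquad \mathbb EA(x,w)=0,\qquad \mathbb Eb(w)=0.$$

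The $w_k$ are i.i.d., and $x_0$ is integrable and independent of them. We write $Z$ for a standard Gaussian vector and $\mathbb N=\{1,2,\dots\}$. Our object is

$$\Delta_k=\inf_G d_{\mathcal W}(y_k,G),\tag{3}$$

where $d_{\mathcal W}$ is the Wasserstein-1 distance and $G$ ranges over Gaussian vectors with any mean and covariance.

**Assumption 3.1.** For some $\gamma>0$ and some inner product $\langle\cdot,\cdot\rangle_V$,
$$\langle F(x)-F(x'),x-x'\rangle_V\le-\gamma\|x-x'\|_V^2\quad\text{for all }x,x'.$$

**Assumption 3.2.** The map $H(\cdot,w)$ is $C^\infty$. The random variables $\|b(w)\|$ and $L_j(w)=\sup_x\|\nabla^jH(x,w)\|$, $j\geq1$, have moments of all orders. The matrix $\Sigma_b=\mathbb E[bb^T]$ is positive definite.

We call such an $H$ a *scheme*.

*Remark.* Every scheme satisfies the stability, operator and noise hypotheses of [HWZM26]. That paper also permits less smoothness and a multiplicative noise whose law changes with $k$. Our lower bounds do not cover these possibilities.

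The Jacobian $J=\nabla F(0)$ is Hurwitz. Hence $\mathcal LX=-(JX+XJ^T)$ is invertible on symmetric matrices. The limiting covariance of $y_k$ is $\Sigma=\mathcal L^{-1}\Sigma_b$.

**Assumption 3.3.** The step-size is as in (1), with $\alpha>0$, $K\geq1$ and $\xi\in(0,1)$.

These three assumptions hold throughout. The next is used only to construct multiplicative noise.

**Assumption 3.4.** No nonzero polynomial on $\mathbb R^d$ vanishes almost surely at $b(w)$.

*Remark.* This holds if the law of $b$ has an absolutely continuous component. For $d=1$, it says that the support is infinite.

## 4 Best-Case Normality of Stochastic Approximation

We first record that every scheme has a well-defined exponent.

**Proposition 4.1.** *For every scheme and step-size there is $\mathfrak m\in[\xi/2,\infty]$, independent of $K$ and $x_0$, such that $\Delta_k=\Theta(k^{-\mathfrak m})$ as $k\to\infty$. Here $\mathfrak m=\infty$ means decay faster than every power.*

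Our main result gives the largest value of this exponent.

**Theorem 4.2.** *Fix the step-size, a number $\lambda>0$, and a skewed noise $b$ that has all moments and satisfies Assumption 3.4. Consider all schemes with additive noise $b$ and $J=-\lambda I$.*

1. *When $2/\xi\notin\mathbb N$, every such scheme satisfies*
$$\Delta_k=\Omega\big(k^{-(2-3\xi/2)}\big),$$
*and some scheme attains this rate.*
2. *When $2/\xi\in\mathbb N$, for every $N$ some such scheme satisfies $\Delta_k=\mathcal O(k^{-N})$.*
3. *If we also require $F(x)=-\lambda x$, both statements hold with $1/\xi$ in place of $2/\xi$ and $1-\xi/2$ in place of $2-3\xi/2$.*

The constructions are in Appendix A.3, and the lower bounds are in Appendix A.4. The table compares the three situations.

| Allowed to vary | Best exponent | Values of $\xi$ with no barrier |
|---|---|---|
| Nothing ($F=-\lambda x$, $A=0$) | $\xi/2$ | none |
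| $A$ | $1-\xi/2$ | $1/2,\ 1/3,\ 1/4,\dots$ |
| $A$ and $F$ | $2-3\xi/2$ | $2/3,\ 2/4,\ 2/5,\dots$ |

The worst-case exponent increases with $\xi$, while the two best-case exponents decrease. Both best-case exponents exceed $1/2$. Thus an SA iterate can be closer to Gaussian than the rescaled sample mean of the same $k$ noise variables.

### 4.1 General operators

**Theorem 4.3.** *Let $F+b$ be a scheme, with arbitrary Jacobian, and let $b$ satisfy Assumption 3.4.*

1. *There is a multiplicative noise $A$ such that the scheme $F+A+b$ has $\Delta_k=\mathcal O(k^{-(1-\xi/2)})$.*
2. *When $1/\xi\in\mathbb N$, for every $N$ there is such an $A$ with $\Delta_k=\mathcal O(k^{-N})$.*
3. *When $1/\xi\in\mathbb N$ and $F$ is linear, for every $N$ there is such an $A$ with*
$$d_{\mathcal W}(y_k,\Sigma^{1/2}Z)=\mathcal O(k^{-N}).$$

*In each case $A$ is a polynomial in $b$ with coefficients smooth in $x$, and it vanishes outside any prescribed neighborhood of $x^*$.*

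Statement 3 concerns the classical limiting Gaussian, for which the worst-case rate is $k^{-\min(\xi/2,1-\xi)}$ [HWZM26, ZX26a]. The constructions use $x^*$ and the moments of $b$, and in the integer cases they also use $\alpha$. They describe what SA can do and are not proposed as algorithms.

### 4.2 Lower bound for a general Jacobian

**Theorem 4.4.** *For every $d\geq1$ and $r\ge3$ there is an integer $q=q(d,r)$ with the following property. Suppose that some moment of order $r$ of $b$ differs from that of $\mathcal N(0,\Sigma_b)$.*

1. *When none of $1/\xi,2/\xi,\dots,q/\xi$ is an integer, every scheme with additive noise $b$ satisfies*
$$\mathfrak m\le\frac{(r-2)\xi}2+q(1-\xi).$$
2. *For arbitrary $\xi$, each such scheme satisfies this bound for all but at most $q$ values of $\alpha$.*

*For schemes with $J=-\lambda I$, one can take $q=r-1$.*

A Gaussian law is determined by its moments. Hence, for irrational $\xi$, the iterates can be Gaussian to all polynomial orders only if $b$ is itself Gaussian.

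## 5 Applications

The multivariate form of (2) is

$$Q_3(X;\theta)=\tfrac16\mathbb E\langle\theta,b\rangle^3+\mathbb E\big[\langle\theta,b\rangle\langle\theta,\nabla A(0,w)X\theta\rangle\big]+\tfrac12\big\langle\theta,\nabla^2F(0)[X\theta,X\theta]\big\rangle.\tag{4}$$

**Corollary 5.1.** *If $Q_3(\Sigma;\cdot)\not\equiv0$, then $\mathfrak m=\xi/2$. Otherwise $\mathfrak m\ge\min(\xi,1-\xi/2)$.*

The claims of this section are proved in Appendix A.5.

### 5.1 Explicit optimal recursions

Let $d=1$, and let $b+1$ be exponential with mean one.

- The linear scheme $H=-x+(1-\frac23x)b$ has $\mathfrak m=1-\xi/2$ for $\xi\in[2/3,1)$. At $\xi=2/3$, the multiplicative term improves the rate from $k^{-1/3}$ to $k^{-2/3}$.
- Any scheme equal to $-x+\frac43x^2+(1-\frac43x)b$ near $x=0$ has $\mathfrak m=2-3\xi/2$ for $\xi\in[4/5,1)$.

### 5.2 Stochastic gradient descent with additive noise

The next result does not need Assumption 3.4, so it covers finitely supported noise.

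**Corollary 5.2.** *Fix $b$ as in Assumption 3.2 and a symmetric negative definite $J$. There is a smooth strongly convex $g$ with $\nabla^2g(0)=-J$ such that the scheme $-\nabla g+b$ has*
$$\mathfrak m\ge\min(3\xi/2,\,1-\xi/2).$$
*If $J=-\lambda I$, $b$ is skewed and $\xi\in(1/2,1)$, then no scheme with this Jacobian, this additive noise and $A=0$ has a larger exponent.*

### 5.3 Likelihood maximization

Let $H=\nabla_x\ell(x,w)$ be a scheme, where $\ell$ is a log-likelihood. Put $\ell_j=\nabla^j\ell(0,w)[\theta,\dots,\theta]$. In a regular, correctly specified model, the Bartlett identities hold for all $\theta$:
$$\mathbb E[\ell_1^2+\ell_2]=0,\qquad \mathbb E[\ell_1^3+3\ell_1\ell_2+\ell_3]=0.$$

**Corollary 5.3.** *Under these identities, $\mathfrak m>\xi/2$ if and only if $\mathbb E\nabla^3\ell(0,w)=0$.*

Cancellation therefore occurs without tuning in parametrizations where the expected third derivative vanishes [Ans64, Hou82], however skewed the score is.

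## 6 The Gaussian Defect and Its Connection to SA

### 6.1 Definition of the defect

The two small parameters lie on a curve:

$$\epsilon_k=c\,\alpha_k^\rho,\qquad\rho=\frac{1-\xi}{\xi},\qquad c=\alpha^{-1/\xi}.\tag{5}$$

We first treat them as independent variables $h$ and $\epsilon$. One time step sends them to $h_+=h(1+h\epsilon)^{-\xi}$ and $\epsilon_+=\epsilon(1+h\epsilon)^{\xi-1}$. For a formal power series $f(h,\epsilon)$, define the power series
$$f^\sharp=\frac{h_+f(h_+,\epsilon_+)-hf(h,\epsilon)}{h^2}.$$

For a multi-index $\beta$, let $a_\beta(x)=\mathbb E[H(x,w)^\beta]$. The *symbol* of the scheme is the formal series $\Psi(x,\theta)=\sum_\beta a_\beta(x)\theta^\beta/\beta!$, with each $a_\beta$ replaced by its Taylor series at $0$. Its homogeneous parts in $(x,\theta)$ satisfy $\Psi_0=1$, $\Psi_1=0$ and, for $n\geq2$,

$$\Psi_2=\langle\theta,Jx\rangle+\tfrac12\theta^T\Sigma_b\theta,\qquad\Psi_n(x,0)=0,\qquad\Psi_n(0,\theta)=\frac{\mathbb E\langle\theta,b\rangle^n}{n!}.\tag{6}$$

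We call any series with these properties a *formal symbol*.

**Definition.** Let $\mu(h,\epsilon)$ and $S(h,\epsilon)$ be formal series with values in vectors and symmetric matrices, respectively, and let $S(0,0)=\Sigma$. The *Gaussian defect* of the pair $(\mu,S)$ is

$$D(\theta,h,\epsilon)=\mathbb E\,\Psi\big(S\theta+h\mu+\sqrt h\,S^{1/2}Z,\ \theta\big)-\exp\big(h\langle\theta,\mu^\sharp\rangle+\tfrac12\theta^TS^\sharp\theta\big).\tag{7}$$

The expectation is taken term by term. Each term is a polynomial in $\theta$, $S\theta$, $h\mu$ and $hS$, so $D$ is a formal power series. It compares one SA step from $\mathcal N(h\mu,hS)$ with the next Gaussian of the family, through their Laplace transforms at $\theta/h$.

Give $\theta^\beta h^j$ the *weight* $|\beta|+2j$, and write
$$D=\sum_{n\ge2}D_n,\qquad D_n=\sum_{l\ge0}\epsilon^lD_{n,l}(\theta,h),$$
where $D_{n,l}$ has weight $n$. On the curve (5),

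$$D(\sqrt h\,t,h,ch^\rho)=\sum_vh^vp_v(t),\qquad p_v(t)=\sum_{n/2+\rho l=v}c^lD_{n,l}(t,1).\tag{8}$$

Only finitely many exponents $v$ occur in any bounded interval, and $p_v(0)=0$.

For a polynomial $P(x,\theta)$, put $\mathcal G_XP=\mathbb EP(X\theta+\sqrt h\,X^{1/2}Z,\theta)$. Let $\Pi$ delete all terms of degree at most two in $\theta$.

**Lemma 6.1.** *Every formal symbol has a unique pair, called canonical, for which $D=\Pi D$. It has the following properties.*

1. *The series $S_0(\epsilon)=S(0,\epsilon)$ is the formal solution of*
$$\mathcal LS_0=\Sigma_b+\xi\epsilon S_0+(1-\xi)\epsilon^2S_0'.\tag{9}$$
2. *For $n\ge3$, there is $R_n$, depending only on $\xi,\Psi_2,\dots,\Psi_{n-1}$, such that*
$$D_n=\Pi\,\mathcal G_{S_0(\epsilon)}\Psi_n+R_n.\tag{10}$$
3. *Let $Q_r(X;\theta)$ be the part of degree $r$ in $\theta$ of $\Psi(X\theta,\theta)-\exp\Psi_2(X\theta,\theta)$. Then*
$$D_r(\theta,0,\epsilon)=Q_r(S_0(\epsilon);\theta).\tag{11}$$

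For $r=3$, this definition agrees with (4).

### 6.2 The defect applied to SA

**Theorem 6.2.** *Take the symbol of a scheme and any pair $(\mu,S)$. Let $v>1$, and suppose that $p_{v'}=0$ for all $v'<v$.*

1. *Let $\bar\mu,\bar S$ be truncations of $\mu,S$ at a sufficiently high degree. For large $k$, let*
$$G_k\sim\mathcal N\big(\sqrt{\alpha_k}\,\bar\mu(\alpha_k,\epsilon_k),\ \bar S(\alpha_k,\epsilon_k)\big).$$
*Then $d_{\mathcal W}(y_k,G_k)=\mathcal O(\alpha_k^{v-1})$.*
2. *If the pair is canonical and $p_v\ne0$, then $\Delta_k=\Omega(\alpha_k^{v-1})$.*

For the canonical pair, let $v^*\in[3/2,\infty]$ be the first exponent with $p_{v^*}\neq0$. Proposition 4.1 follows, with

$$\mathfrak m=\xi(v^*-1).\tag{12}$$

## 7 Proof Sketch

**From SA to the defect.** We apply one SA step to a Gaussian density. Integration by parts moves all derivatives onto that density, so the noise need not have a density. Contraction turns a one-step error $\alpha_k^v$ into a total error $\alpha_k^{v-1}$. For the canonical pair, the leading error involves only cumulants of order at least three. No change of mean or covariance can absorb it.

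**Cancelling the defect.** Equation (10) is triangular in $n$. The multiplicative noise controls $D_{n,0}$. When $J=-\lambda I$, the operator and the multiplicative noise together control both $D_{n,0}$ and $D_{n,1}$. In the integer cases, every other term of (8) has the same exponent as a controlled one. An inverse function argument turns the corrected symbol into a scheme.

**The barrier.** The additive noise fixes $Q_r(0;\theta)$. This limits the order to which $Q_r(S_0(\epsilon);\theta)$ can vanish. Outside the exceptional values of $\xi$, no other term of degree $r$ in (8) has the same exponent as the surviving one.

## 8 Conclusion and Future Work

For a Jacobian $-\lambda I$, skewed additive noise forces a distance of order $\sqrt{\alpha_k}\,\epsilon_k^2$ from the Gaussian family, and no more. This barrier disappears exactly when $\epsilon_k^2$ is proportional to an integer power of $\alpha_k$. Three questions remain open.

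1. **Exact exponents for a general Jacobian:** Our proof gives no explicit value of $q(d,r)$.
2. **One scheme for all orders:** In Theorem 4.2(2), the scheme depends on $N$. We do not know whether $\mathfrak m=\infty$ can be attained for every noise in that theorem.
3. **Harmonic step-sizes:** At $\xi=1$, early iterations are forgotten only polynomially fast. The best rate should then depend on more than the Taylor series at $x^*$.

## References

- [Ans64] F. J. Anscombe. Normal likelihood functions. *Ann. Inst. Statist. Math.* 16, 1964.
- [AVZ14] A. Abdulle, G. Vilmart, K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* 52, 2014.
- [Bau52] N. N. Bautin. On the number of limit cycles which appear with the variation of coefficients from an equilibrium position of focus or center type. *Mat. Sbornik* 30, 1952.
- [BMNS26] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
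- [BNS26] D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- [Chu54] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25, 1954.
- [DDB20] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.
- [DF12] A. Debussche, E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.* 50, 2012.
- [Fab68] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1968.
- [Hal92] P. Hall. On the removal of skewness by transformation. *J. R. Statist. Soc. B* 54, 1992.
- [Hou82] P. Hougaard. Parametrizations of non-linear models. *J. R. Statist. Soc. B* 44, 1982.
- [HWZM26] S. U. Haque, Z. Wang, Z. Zhang, S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
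- [KS26] S. T. Kong, R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
- [RM51] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.
- [Seo26] J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
- [TT90] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 1990.
- [WWN+26] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- [ZX26a] Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
- [ZX26b] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

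## Appendix A. Proof of the Main Results

### A.1 Proof of Lemma 6.1

Write $\mu=\sum_jh^j\mu_j(\epsilon)$ and $S=\sum_jh^jS_j(\epsilon)$. Define linear maps $\Lambda_j$ on series in $\epsilon$ by
$$\Lambda_j\epsilon^l=\big(\xi(j+1)+(1-\xi)l\big)\epsilon^{l+1}.$$
Then $(h^jf(\epsilon))^\sharp=-h^j\Lambda_jf+\mathcal O(h^{j+1})$. In particular,
$$D_2=\tfrac12\theta^T(\Sigma_b-\mathcal LS_0+\Lambda_0S_0)\theta.$$
Thus $D_2=0$ is equivalent to (9). Its unique solution is $S_0=\sum_l\Sigma^{(l)}\epsilon^l$, where

$$\Sigma^{(0)}=\mathcal L^{-1}\Sigma_b,\qquad\Sigma^{(l+1)}=\big(\xi+(1-\xi)l\big)\mathcal L^{-1}\Sigma^{(l)}.\tag{13}$$

The contribution of $\Psi_n$ to (7) is $\mathcal G_{S_0}\Psi_n$ plus terms of higher weight. Each occurrence of $S_j$ raises the weight by $2j$, and each occurrence of $\mu_j$ raises it by $2j+1$. In the exponential, these unknowns first appear at weights $2j+2$ and $2j+3$.

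Order the unknowns as $S_0,\mu_0,S_1,\mu_1,\dots$. For $n\ge3$ we then have $D_n=\mathcal G_{S_0}\Psi_n+T_n+R_n'$, where
$$T_{2j+2}=\tfrac12h^j\theta^T\big((\Lambda_j-\mathcal L)S_j\big)\theta,\qquad T_{2j+3}=h^{j+1}\langle\theta,(\Lambda_j+J)\mu_j\rangle.$$
The remainder $R_n'$ involves only $\Psi_2,\dots,\Psi_{n-1}$ and earlier unknowns.

We have $D=0$ at $\theta=0$, and the $\theta$-degrees in $D_n$ have the parity of $n$. So the part of $D_n$ of degree at most two is $h^j$ times a quadratic form if $n=2j+2$, and $h^{j+1}$ times a linear form if $n=2j+3$. Both $\Lambda_j-\mathcal L$ and $\Lambda_j+J$ are invertible on formal series, because $\Lambda_j$ raises the power of $\epsilon$. Exactly one value of the new unknown therefore removes this part.

This proves existence, uniqueness and (10), with $R_n=\Pi R'_n$. Setting $h=0$ in (7) and using $D_2=0$ gives (11). ∎

### A.2 Proof of Theorem 6.2

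For a signed measure $\nu$, let $\|\nu\|_*=\int(1+\|y\|)\,|\nu|(dy)$. If $\nu$ has mass zero, let $\|\nu\|_{\mathcal W}=\sup_{f\in\mathrm{Lip}_1}\int f\,d\nu$, so that $\|\nu\|_{\mathcal W}\le\|\nu\|_*$. We identify densities with measures and define $\mathcal P_h$ by
$$\int f\,d(\mathcal P_h\nu)=\mathbb E\int f\big(y+\sqrt h\,H(\sqrt h\,y,w)\big)\,\nu(dy).$$
Let $\Psi_n^\dagger$ be the operator obtained from $\Psi_n$ by replacing each monomial $x^{\beta'}\theta^\beta$ with $\varphi\mapsto(-\partial)^\beta(y^{\beta'}\varphi)$.

**Lemma A.1.** *For every $N\geq1$ and $h\in(0,1]$, uniformly for $\varphi$ in a bounded set of Schwartz functions,*
$$\Big\|\mathcal P_h\varphi-\sum_{n<N}h^{n/2}\Psi_n^\dagger\varphi\Big\|_*\le Ch^{N/2}.$$

*Proof.* It suffices to test against $f\in C_c^\infty$ with $|f(y)|\le1+\|y\|$. Fix $w$, and put
$$\zeta(y)=H(\sqrt h\,y,w),\qquad g(\tau)=\int f(y+\tau\zeta(y))\varphi(y)\,dy,\qquad B=1+\|b\|+\sum_{j\le N+1}L_j.$$
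Then $\|\zeta(y)\|\le B(1+\|y\|)$ and $\|\nabla^j\zeta\|\le\sqrt h\,B$ for $1\le j\le N+1$. Integration by parts gives
$$\frac{g^{(n)}(0)}{n!}=\sum_{|\beta|=n}\frac1{\beta!}\int f\,(-\partial)^\beta(\zeta^\beta\varphi)\,dy.$$
We bound the Taylor remainder $\mathcal E=g(\sqrt h)-\sum_{n<N}h^{n/2}g^{(n)}(0)/n!$ in two cases.

If $hB>1/2$, bounding each term separately gives $|\mathcal E|\le CB^N\le CB^N(2hB)^{N/2}$.

If $hB\le1/2$, then $\|\tau\nabla\zeta\|\le1/2$ for $0\le\tau\le\sqrt h$. With $\omega=(I+\tau\nabla\zeta)^{-1}\zeta$, the chain rule gives
$$\partial_\tau[f(y+\tau\zeta)]=\langle\omega,\nabla_y[f(y+\tau\zeta)]\rangle.$$
Hence $g^{(n)}(\tau)=\int f(y+\tau\zeta)\psi_n\,dy$, where $\psi_0=\varphi$ and $\psi_{n+1}=\partial_\tau\psi_n-\operatorname{div}(\omega\psi_n)$. The function $\psi_N$ is a combination of derivatives of $\varphi$. Its coefficients are polynomials in $\tau$, $(I+\tau\nabla\zeta)^{-1}$ and $\zeta,\dots,\nabla^{N+1}\zeta$. So $|g^{(N)}|$ is bounded by a constant times a power of $B$.

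In both cases $|\mathcal E|\le CB^{p}h^{N/2}$ for some $p=p(N)$. Taking expectations gives, in $\|\cdot\|_*$,
$$\mathcal P_h\varphi=\sum_{|\beta|<N}\frac{h^{|\beta|/2}}{\beta!}(-\partial)^\beta\big(a_\beta(\sqrt h\,y)\varphi\big)+\mathcal O(h^{N/2}).$$
Finally, replace $a_\beta$ by its Taylor polynomial of degree $N-|\beta|-1$. All derivatives of $a_\beta$ grow at most polynomially. Hence the error at $\sqrt h\,y$, and each of its $y$-derivatives, is at most $h^{(N-|\beta|)/2}$ times a polynomial in $\|y\|$. Collecting powers of $h$ proves the lemma. ∎

We now prove the theorem. Put $h=\alpha_k$. Let $\varphi_k$ be the density of $G_k$, and let $\phi$ be that of $\mathcal N(0,\Sigma)$. Then $\varphi_k\to\phi$ in the Schwartz space. Let $\mathcal R_k$ be the pushforward under $y\mapsto\sqrt{\alpha_{k+1}/\alpha_k}\,y$. The recursion says that
$$\mathcal R_k\operatorname{Law}(y_{k+1})=\mathcal P_h\operatorname{Law}(y_k).$$
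Since $\xi<1$, we have $\alpha_{k+1}/\alpha_k=1+o(h)$.

**Step 1: one step from the Gaussian.** For a polynomial $P$, the operator $P(-\partial)$ multiplies the Laplace transform $\int e^{\langle t,y\rangle}\varphi\,dy$ by $P(t)$. Comparing Laplace transforms, we get
$$\Psi_n^\dagger\varphi_k=P_n(-\partial)\varphi_k,\qquad P_n(t)=\mathbb E\Psi_n\big(\bar St+\sqrt h\,\bar\mu+\bar S^{1/2}Z,\ t\big).$$

The Gaussian $\mathcal R_k\varphi_{k+1}$ has mean $\sqrt h\,\bar\mu+h^{3/2}\bar\mu^\sharp$ and covariance $\bar S+h\bar S^\sharp$. Apply Taylor's formula along the segment joining its parameters to those of $\varphi_k$. In $\|\cdot\|_*$, this gives
$$\mathcal R_k\varphi_{k+1}=\sum_{i<N}\frac{E(-\partial)^i}{i!}\varphi_k+\mathcal O(h^N),\qquad E(t)=h^{3/2}\langle t,\bar\mu^\sharp\rangle+\tfrac h2t^T\bar S^\sharp t.$$

The difference $\sum_{n<N}h^{n/2}P_n-\sum_{i<N}E^i/i!$ is a polynomial in $\theta=\sqrt h\,t$, with coefficients analytic in $(h,\epsilon)$ near the origin. Take $N>2v$ and a large truncation degree. By (7), its Taylor series then agrees with $D$ in all terms with $n/2+\rho l\le v$. On the curve (5), it therefore equals $h^vp_v(t)+o(h^v)$, coefficient by coefficient. Lemma A.1 yields
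$$\big\|\mathcal P_h\varphi_k-\mathcal R_k\varphi_{k+1}-h^vp_v(-\partial)\phi\big\|_*=o(h^v).$$

**Step 2: the leading correction.** The map $U\mapsto\langle t,J\nabla U(t)\rangle$ preserves homogeneous polynomials of each degree $n\geq1$. Its eigenvalues on them are sums of $n$ eigenvalues of $J$, so it is invertible. Let $U$ be the polynomial with $U(0)=0$ and $\langle t,J\nabla U\rangle=-p_v$. Put $\sigma=U(-\partial)\phi$, which has mass zero.

The Laplace transform of $\Psi_2^\dagger\sigma$ is
$$\big(\langle t,J\nabla\rangle+\tfrac12t^T\Sigma_bt\big)\big(U(t)e^{t^T\Sigma t/2}\big)=-p_v(t)e^{t^T\Sigma t/2},$$
because $\mathcal L\Sigma=\Sigma_b$. By Lemma A.1,
$$\mathcal P_h\sigma=\sigma-hp_v(-\partial)\phi+\mathcal O(h^{3/2}).$$
Also, $\alpha_{k+1}^{v-1}\mathcal R_k\sigma=h^{v-1}\sigma+o(h^v)$. Hence $\pi_k=\varphi_k+\alpha_k^{v-1}\sigma$ satisfies
$$\|\mathcal P_h\pi_k-\mathcal R_k\pi_{k+1}\|_*=o(h^v).$$

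**Step 3: contraction.** In this step we measure Lipschitz constants with $\|\cdot\|_V$, which changes $\|\cdot\|_{\mathcal W}$ only by constant factors. Assumptions 3.1 and 3.2 give
$$\mathbb E\big\|y-y'+\sqrt h\big(H(\sqrt h\,y,w)-H(\sqrt h\,y',w)\big)\big\|_V^2\le(1-2\gamma h+Ch^2)\|y-y'\|_V^2.$$
So $\mathcal P_h$ contracts $\|\cdot\|_{\mathcal W}$ by a factor $1-\gamma h+\mathcal O(h^2)$, while $\mathcal R_k$ multiplies it by $1+o(h)$.

The finite numbers $e_k=\alpha_k^{1-v}\|\operatorname{Law}(y_k)-\pi_k\|_{\mathcal W}$ therefore satisfy $e_{k+1}\le(1-\gamma\alpha_k/2)e_k+o(\alpha_k)$ for large $k$. Since $\sum\alpha_k=\infty$, we get $e_k\to0$. That is,

$$\big\|\operatorname{Law}(y_k)-\varphi_k-\alpha_k^{v-1}U(-\partial)\phi\big\|_{\mathcal W}=o(\alpha_k^{v-1}).\tag{14}$$

This proves statement 1.

**Step 4: no Gaussian does better.** Under the hypotheses of statement 2, $U$ has degree at least three. Put $\delta_k=\alpha_k^{v-1}$. Suppose that Gaussians $G_k'$ satisfy $d_{\mathcal W}(y_k,G_k')=o(\delta_k)$ along a subsequence.

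The ratio of the characteristic functions of $G_k'$ and $G_k$ is $e^{f_k(t)}$, where $f_k$ is a polynomial of degree at most two with $f_k(0)=0$. Testing (14) against $e^{i\langle t,y\rangle}$ gives
$$e^{f_k(t)}=1+\delta_kU(it)+o(\delta_k)\quad\text{uniformly for }\|t\|\le1.$$
By continuity, $f_k$ is the principal logarithm of the right side for large $k$. Thus $f_k(t)/\delta_k\to U(it)$ uniformly on the unit ball. A uniform limit of polynomials of degree at most two has degree at most two, which is a contradiction. ∎

### A.3 Proof of Theorem 4.3 and the Upper Bounds in Theorem 4.2

Let $\mathcal H_n$ be the space of homogeneous polynomials $P(x,\theta)$ of degree $n$ with $P(x,0)=P(0,\theta)=0$. For $n\ge3$, adding an element of $\mathcal H_n$ to $\Psi_n$ preserves (6).

**Lemma A.2.** *Let $n\ge3$, and let $T,T_0,T_1$ be polynomials in $(\theta,h)$ of weight $n$.*

1. *If every term of $T$ has $\theta$-degree at least two, then some $P\in\mathcal H_n$ with no term linear in $\theta$ satisfies $\mathcal G_\Sigma P=T$.*
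2. *If $T_0=\Pi T_0$ and $T_1=\Pi T_1$, then some $P\in\mathcal H_n$ satisfies*
$$\Pi\,\mathcal G_{s\Sigma}P=T_0+(s-1)T_1+\mathcal O((s-1)^2).$$

*Proof.* The substitution $x=\Sigma^{1/2}x'$, $\theta=\Sigma^{-1/2}\theta'$ reduces the lemma to $\Sigma=I$. Write $P(x,\theta)=R(u,\theta)$ with $u=x-\theta$. The constraints become $R(u,0)=0$ and $R(-\theta,\theta)=0$, and
$$\mathcal G_{sI}P=\mathbb ER\big((s-1)\theta+\sqrt{hs}\,Z,\ \theta\big).$$
By the *value* and *slope* of $R$ we mean this expression and its $s$-derivative at $s=1$. Below, $p(\theta)$ is homogeneous of degree $n-2j$, and $z_j=\mathbb E\|Z\|^{2j}$.

For statement 1, note that $p(\theta)\|u\|^{2j}$ has value $z_jp(\theta)h^j$. A combination $R$ of such polynomials, with $\deg p\geq2$, therefore has value $T$. Put $f(\theta)=R(-\theta,\theta)$, and add $\langle u,\nabla f(\theta)\rangle/n$ to $R$. By Euler's identity, the result vanishes at $u=-\theta$. The added term has value zero and $\theta$-degree $n-1\ge2$.

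For statement 2, start from a polynomial with value $T_0$, given by statement 1. For $\deg p\ge3$, consider $R'=\langle u,\nabla p(\theta)\rangle\|u\|^{2j}$. It is odd in $u$, so its value is zero and its slope is
$$\mathbb E\big\langle\theta,\nabla_uR'(\sqrt h\,Z,\theta)\big\rangle=(n-2j)\Big(1+\frac{2j}d\Big)z_j\,p(\theta)h^j.$$
Adding such polynomials, we obtain $R$ with value $T_0$ and with $\Pi(\text{slope})=T_1$.

Now put $f(\theta)=R(-\theta,\theta)$, and subtract $\langle\theta,(\nabla f)(-u)\rangle/n$ from $R$. The result satisfies both constraints. The subtracted term is linear in $\theta$, so its value and slope have $\theta$-degree at most two and are deleted by $\Pi$. ∎

**Lemma A.3.** *Let $F+b$ be a scheme satisfying Assumption 3.4, and let $M\geq2$. Let $\Psi$ be a formal symbol for $J$ and $b$ whose part linear in $\theta$ agrees with $\langle\theta,F(x)\rangle$ through total degree $M$. Then there is an $A$, of the form described in Theorem 4.3, such that $F+A+b$ is a scheme whose symbol agrees with $\Psi$ through degree $M$.*

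*Proof.* For a polynomial $g$ on $\mathbb R^d$ with $\deg g\le M$ and $g(0)=0$, define
$$\Gamma(g)=\big(\mathbb E(b+\nabla g(b))^\beta\big)_{1\le|\beta|\le M}.$$
This is a polynomial map between spaces of the same dimension.

Suppose that $g$ lies in the kernel of its differential at $0$. Then $\mathbb E\langle\nabla p(b),\nabla g(b)\rangle=0$ for every monomial $p$ of degree at most $M$, and hence for $p=g$. Assumption 3.4 gives $g=0$. Thus $\Gamma$ is a local diffeomorphism at $0$.

For $2\le|\beta|\le M$, let $\tilde a_\beta(x)$ be the coefficient of $\theta^\beta/\beta!$ in $\sum_{n\le M}\Psi_n$. For $|\beta|=1$, let it be the corresponding coordinate of $F(x)$. By (6), $\tilde a(0)=\Gamma(0)$. Hence $g_x=\Gamma^{-1}(\tilde a(x))$ is smooth near $x=0$, with $g_0=0$ and $\mathbb E\nabla g_x(b)=F(x)$.

Choose a smooth cutoff $\chi$ with sufficiently small support and $\chi=1$ near $0$. Set
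$$A(x,w)=\chi(x)\big(\nabla g_x(b(w))-F(x)\big).$$
This has mean zero, vanishes at $x=0$, and preserves Assumption 3.2. Near $0$ we have $H=b+\nabla g_x(b)$, whose moments are the $\tilde a_\beta(x)$. ∎

We treat two cases together.

- **Case $q=1$.** Start from the symbol of the given scheme $F+b$. By (10) and Lemma A.2(1), changing $\Psi_n$ lets us prescribe $D_{n,0}$ without changing the part of $\Psi$ linear in $\theta$.
- **Case $q=2$.** Start from the symbol of $-\lambda x+b$. By (13), $S_0(\epsilon)=s(\epsilon)\Sigma$, where $s(\epsilon)=1+\xi\epsilon/(2\lambda)+\cdots$. By (10) and Lemma A.2(2), changing $\Psi_n$ lets us prescribe both $D_{n,0}$ and $D_{n,1}$.

In either case, we can choose $D_{n,l}$ for $l<q$ successively for $n=3,4,\dots$, without affecting lower weights. The choices may be any polynomials of weight $n$ that are fixed by $\Pi$.

**Arbitrary $\xi$.** Choose $D_{n,l}=0$ for all $l<q$. Then $p_v=0$ for $v<3/2+q\rho$.

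**Integer $q/\xi$.** Now $a=q\rho$ is a positive integer. For $l<q$, choose

$$D_{n,l}=-\sum_{i\ge1}c^{qi}h^{ai}D_{n-2ai,\ l+qi},\tag{15}$$

where terms with first index below two are zero. The right side has weight $n$, is fixed by $\Pi$, and has been determined at earlier stages.

Every index pair lies in exactly one chain $\{(n-2ai,\,l+qi):i\ge0\}$ with $l<q$. All members of a chain contribute to the same $p_v$, and their contributions sum to zero by (15). Hence every $p_v$ vanishes.

**Passing to a scheme.** Fix a large $M$. For $q=1$, keep the given $F$. For $q=2$, the part of the corrected symbol linear in $\theta$, through degree $M$, is $\langle\theta,-\lambda x+F_M(x)\rangle$. Here $F_M$ is a polynomial with $F_M(x)=\mathcal O(\|x\|^2)$ near $0$. Set
$$F(x)=-\lambda x+\chi(x/\eta)F_M(x).$$
For small $\eta$, we have $\|\nabla F+\lambda I\|\le\lambda/2$ everywhere, so Assumption 3.1 holds.

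Apply Lemma A.3. By (10), the resulting scheme has the same $D_n$ as the formal symbol for $n\le M$. It therefore has the same $p_v$ for $v\le M/2$. By (12), for large $M$ the first choice gives
$$\mathfrak m\ge\xi/2+q(1-\xi),$$
and the second gives $\mathfrak m\ge\xi(M/2-1)$. This proves Theorem 4.3(1) and (2), and all existence claims in Theorem 4.2.

**The limiting Gaussian.** For Theorem 4.3(3), use the fixed pair $(\mu,S)=(0,\Sigma)$. Since $F$ is linear, every term of its defect has $\theta$-degree at least two. Also $D_{2,0}=0$. Adding $P$ to $\Psi_n$ changes the defect by exactly $\mathcal G_\Sigma P$.

By Lemma A.2(1), we can therefore impose (15) with $q=1$ for every $n\geq3$. The chains now also include the terms $D_{2,l}$, and again every $p_v$ vanishes. Lemma A.3 and Theorem 6.2(1), with $G_k\sim\mathcal N(0,\Sigma)$, finish the proof. ∎

### A.4 Proof of Theorem 4.4 and the Lower Bounds in Theorem 4.2

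**Lemma A.4.** *For every $d$ and $r$ there is an integer $q$ such that the following holds for all $J$, $\Sigma_b$ and $\xi$. If $Q$ is a polynomial of degree at most $r-1$ on symmetric matrices with $Q(0)\ne0$, then $Q(S_0(\epsilon))$ has a nonzero coefficient of order at most $q$. If $J=-\lambda I$, it has one of order at most $\deg Q$.*

*Proof.* If $J=-\lambda I$, then $S_0=s(\epsilon)\Sigma$ with $s(0)=1$ and $s'(0)\ne0$. The order of vanishing is the multiplicity of $s=1$ as a root of the nonzero polynomial $Q(s\Sigma)$. This proves the last claim.

For general $J$, we first show that $Q(S_0(\epsilon))$ is not the zero series. Write (9) as
$$S_0'=W(\epsilon,S_0),\qquad W(\epsilon,X)=\frac{\mathcal LX-\Sigma_b-\xi\epsilon X}{(1-\xi)\epsilon^2}.$$
Let $\mathcal I$ be the kernel of the homomorphism $\mathbb C[\epsilon,\epsilon^{-1},X]\to\mathbb C((\epsilon))$ that substitutes $S_0(\epsilon)$ for $X$. It is a proper ideal, stable under the derivation $\partial_\epsilon+W\cdot\nabla_X$. By the Nullstellensatz, it has a common complex zero $(\epsilon_*,X_*)$ with $\epsilon_*\ne0$.

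Suppose that $Q\in\mathcal I$. The linear equation $X'=W(\epsilon,X)$ has an analytic solution through $(\epsilon_*,X_*)$ along the ray $\{u\epsilon_*:u>0\}$. By the stability of $\mathcal I$, the function $Q(X(\epsilon))$ and all its derivatives vanish at $\epsilon_*$. It therefore vanishes on the whole ray.

The function $Y(u)=X(u\epsilon_*)$ satisfies
$$Y'=-\frac{\xi}{(1-\xi)u}Y+\frac{\mathcal LY-\Sigma_b}{(1-\xi)\epsilon_*u^2}.$$
Since $u^{-2}$ is integrable at infinity and $u^{-1}$ is not, Grönwall's inequality gives $Y(u)\to0$ as $u\to\infty$. Hence $Q(0)=0$, a contradiction.

To make the order uniform, we use the finiteness argument associated with Bautin [Bau52]. By (13), the coefficient $f_l$ of $\epsilon^l$ in $Q(S_0(\epsilon))$ is a polynomial in $\xi$, the entries of $\mathcal L^{-1}$ and $\Sigma_b$, and the coefficients of $Q$. These polynomials depend only on $d$ and $r$. By Hilbert's basis theorem, finitely many of them, say $f_0,\dots,f_q$, generate the ideal of all the $f_l$. If these vanished, the entire series would vanish, which we have excluded. ∎

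We now prove Theorem 4.4. Take any scheme and its canonical pair. Choose $\mathfrak u$ such that
$$r!\,Q_r(0;\mathfrak u)=\mathbb E\langle\mathfrak u,b\rangle^r-\mathbb E\langle\mathfrak u,\Sigma_b^{1/2}Z\rangle^r\ne0.$$
By (6), $Q_r(\cdot;\mathfrak u)$ has degree at most $r-1$.

Let $\delta_{j,l}$ be the part of degree $r$ of $D_{r+2j,l}(t,1)$, evaluated at $t=\mathfrak u$. These numbers do not depend on $\alpha$. By (11) and Lemma A.4, $\delta_{0,l_0}\ne0$ for some $l_0\le q$.

Put $v=r/2+\rho l_0$. By (8), the part of degree $r$ of $p_v$, evaluated at $\mathfrak u$, equals

$$c^{l_0}\delta_{0,l_0}+\sum_{\substack{1\le i\le l_0\\ i\rho\in\mathbb N}}c^{\,l_0-i}\,\delta_{i\rho,\ l_0-i}.\tag{16}$$

Since $i\rho=i/\xi-i$, the sum is empty under the hypothesis of statement 1. For arbitrary $\xi$, the expression (16) is a nonzero polynomial in $c=\alpha^{-1/\xi}$ of degree $l_0$. It vanishes for at most $q$ values of $\alpha$.

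Whenever (16) is nonzero, $v^*\le r/2+q\rho$, and (12) gives the claimed bound. This proves Theorem 4.4.

For Theorem 4.2, take $r=3$ and $J=-\lambda I$. By (4), $Q_3$ has degree at most two in $X$, so we may take $q=2$. If $2/\xi\notin\mathbb N$, then also $1/\xi\notin\mathbb N$, and we obtain $\mathfrak m\le2-3\xi/2$. If $F$ is linear, $Q_3$ has degree at most one in $X$. We may then take $q=1$, which gives $\mathfrak m\le1-\xi/2$ whenever $1/\xi\notin\mathbb N$. ∎

### A.5 Proofs for Section 5

**Corollary 5.1.** For the canonical pair, $D_3$ and $D_4$ do not involve $h$, because their terms have $\theta$-degree at least three. By (11), $p_{3/2}=Q_3(\Sigma;\cdot)$. If this vanishes, then $v^*\ge\min(2,3/2+\rho)$. Now apply (12). ∎

**The examples of Section 5.1.** Here $\mathbb Eb^2=1$, $\mathbb Eb^3=2$ and $\Sigma=1/2$. For the first example ($q=1$) and the second ($q=2$), formula (4) gives
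$$Q_3(X;\theta)=\tfrac13\theta^3(1-2X)^q.$$
Hence $v^*\ge\min(2,3/2+q\rho)$. In the stated ranges of $\xi$, we have $q\rho\le1/2$ and $q/\xi\notin\mathbb N$. The resulting bound $\mathfrak m\ge\xi/2+q(1-\xi)$ is an equality by Theorem 4.2. ∎

**Corollary 5.2.** Let $\kappa(\theta)$ be the formal cumulant generating function of $b$. For $H=-\nabla g+b$, the symbol is $\exp(\kappa(\theta)-\langle\theta,\nabla g(x)\rangle)$. Since $\Psi_2(\Sigma\theta,\theta)=0$, equation (11) gives
$$D(\theta,0,0)=\exp\big(\kappa(\theta)-\langle\theta,\nabla g(\Sigma\theta)\rangle\big)-1,$$
and the exponent has no terms of degree below three.

The map $g\mapsto\langle\Sigma^{-1}x,\nabla g(x)\rangle$ is invertible on homogeneous polynomials of each positive degree. We can therefore choose cubic and quartic forms $g_3,g_4$ that make the exponent vanish through degree four. For small $\eta$, the function
$$g(x)=-\tfrac12x^TJx+\chi(x/\eta)\big(g_3(x)+g_4(x)\big)$$
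is strongly convex. It has $D_{3,0}=D_{4,0}=0$, so $v^*\ge\min(5/2,3/2+\rho)$. This is the claimed exponent.

Conversely, let $A=0$ and $J=-\lambda I$, and let $\mathfrak u$ be a direction of skewness. By (4), $Q_3(s\Sigma;\mathfrak u)=c_0+c_2s^2$ with $c_0\ne0$. This has no double root at $s=1$, so we may take $l_0\le1$ in (16). For $\xi\in(1/2,1)$ we have $1/\xi\notin\mathbb N$. Hence $\mathfrak m\le1-\xi/2=\min(3\xi/2,1-\xi/2)$. ∎

**Corollary 5.3.** The first identity gives $J=-\Sigma_b$, so $\Sigma=I/2$. By (4) and the second identity,
$$Q_3(\Sigma;\theta)=\mathbb E\Big[\frac{\ell_1^3}6+\frac{\ell_1\ell_2}2+\frac{\ell_3}8\Big]=-\frac{\mathbb E\ell_3}{24}.$$
The claim follows from Corollary 5.1. ∎
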